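# Tight Bounds for Normal Map-Based Federated Learning at Every Proximal Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedNMap (Huang, Pu and Johansson, 2026) is a method for composite federated learning whose proximal parameter $\gamma$ is chosen separately from the stepsize. Its linear speedup is known for $\gamma\le 1/(5(L+\rho))$, where the losses are $L$-smooth and the regularizer is $\rho$-weakly convex. We determine its worst-case communication complexity whenever $\gamma\rho\le1/2$, and hence for all $\gamma>0$ when the regularizer is convex. With $n$ clients, $Q$ local steps, initial gap $\Delta$ and noise variance $\sigma^2$, the optimally tuned method needs

$$
\Theta\left(\frac{(1+\gamma L)^5\Delta\sigma^2}{\gamma\,nQ\,\varepsilon^4}+\frac{(1+\gamma L)^3\Delta}{\gamma\,\varepsilon^2}\right)
$$

rounds to reach accuracy $\varepsilon$. Linear speedup thus survives at every such $\gamma$, but a large parameter multiplies the leading term by $(\gamma L)^4$. This loss occurs with an $\ell_1$ regularizer and identical losses. It persists under stepsize schedules and under the Polyak–Łojasiewicz condition. At $\gamma=\infty$ the method becomes dual averaging, for which we construct a smooth problem on a four-dimensional box where no accumulation point is stationary.

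## 1 Introduction

In composite federated learning, $n$ clients cooperate to solve

$$
\min_{x\in\mathbb R^p}\ \psi(x):=f(x)+\varphi(x),\qquad f:=\frac1n\sum_{i=1}^nf_i. \tag{1}
$$

Client $i$ samples gradients of an $L$-smooth loss $f_i$, and the regularizer $\varphi$ is $\rho$-weakly convex. Write $P:=\mathrm{prox}_{\gamma\varphi}$. The normal map and the natural residual are

$$
F_{\rm nor}(z):=\nabla f(P(z))+\frac{z-P(z)}{\gamma},\qquad
F_{\rm nat}(x):=\frac{x-P(x-\gamma\nabla f(x))}{\gamma}.
$$

Huang, Pu and Johansson (2026) introduced FedNMap, which moves $z$ along a stochastic estimate of $-F_{\rm nor}(z)$ and reports $x=P(z)$. In their terminology, a run gives an *$\varepsilon$-solution* if $\frac1T\sum_{t<T}\mathbb E\|F_{\rm nat}(x_t)\|^2\le\varepsilon^2$. They bound the number of rounds needed by $O((L+\rho)\Delta\sigma^2/(nQ\varepsilon^4))$ for small $\varepsilon$.

A distinguishing feature of FedNMap is that $\gamma$ is not tied to the stepsize. Large values are attractive because they make zero coordinates less sensitive to noise. However, the existing guarantee requires $\gamma\le1/(5(L+\rho))$. The accompanying experiments use $\gamma=4$ and $\gamma=2.5$, which meet this requirement only if $L\le0.05$ and $L\le0.08$, respectively. This leads to the question:

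> *How far can the range of $\gamma$ be extended, and at what cost in communication?*

We answer it up to absolute constants. The condition $\gamma L=O(1)$ is unnecessary for convergence and for linear speedup, but it is necessary for the known complexity. For large $\gamma L$, the deterministic term grows by the factor $(\gamma L)^2$ and the stochastic term by $(\gamma L)^4$.

### 1.1 Related Works

The normal map is due to Robinson (1992). Lyapunov functions that combine $\psi$ with $\|F_{\rm nor}\|^2$ appear in Ouyang and Milzarek (2025), Qiu, Jiang and Milzarek (2023), and Huang et al. (2026). The last two works also analyze several steps at once. Our upper bound uses both ideas and adds a monotonicity argument that gives the sharp power of $\gamma L$. We know of no earlier lower bound on this power.

For $\varphi=0$, the sample complexity of order $L\Delta\sigma^2/\varepsilon^4$ is optimal (Arjevani et al., 2023). So is $L\sigma^2/(\mu^2\varepsilon)$ under the Polyak–Łojasiewicz (PL) condition (Masiha, Kiyavash and Thiran, 2026). These bounds cannot detect $\gamma$, which has no effect when $\varphi=0$. One component of our construction adapts an idea of Drori and Shamir (2020), who let noise lift fresh coordinates onto plateaus.

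Dual averaging (Nesterov, 2009) was adapted to convex federated problems as FedDA by Yuan, Zaheer and Reddi (2021). Liu et al. (2025) prove convergence of dual averaging for unconstrained nonconvex problems. Long memory is known to slow down related dynamics in games (Cai et al., 2024; Anagnostides et al., 2026). Chen, Li and So (2024) show that mirror descent can stay near a nonstationary boundary point for any prescribed finite time. Our last example is Euclidean and fails asymptotically on one fixed problem. It uses a spiral potential of the classical type (Palis and de Melo, 1982; Absil, Mahony and Andrews, 2005).

| Result | Parameter | Setting | Leading term of the round complexity |
|---|---|---|---|
| Huang et al. | $\gamma L=1/5$ | nonconvex | $O(L\Delta\sigma^2/(nQ\varepsilon^4))$ |
| Theorem 3 | $\gamma L\le1$ | nonconvex | $\Theta((\gamma L)^{-1}L\Delta\sigma^2/(nQ\varepsilon^4))$ |
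| Theorem 3 | $\gamma L\ge1$ | nonconvex | $\Theta((\gamma L)^{4}L\Delta\sigma^2/(nQ\varepsilon^4))$ |
| Theorem 4 | $\gamma L$ large | PL | $\tilde\Theta((\gamma L)^{4}L\sigma^2/(nQ\mu^2\varepsilon))$ |
| Theorem 5 | $\gamma=\infty$ | nonconvex | convergence can fail |

*Table 1: FedNMap with a convex regularizer.*

### 1.2 Main Contribution

- *Linear speedup at every parameter.* We extend the guarantee for FedNMap to all $\gamma$ with $\gamma\rho\le1/2$ (Theorem 1).
- *Matching lower bounds.* The resulting complexity is sharp in all its parameters (Theorem 3). For large $\gamma$, the lower bound holds for every iterate on every sample path, even with time-varying stepsizes (Theorem 2).
- *The same loss under the PL condition.* The exponents two and four remain exact (Theorem 4).
- *Failure of dual averaging.* Without convexity, FedDA need not approach any stationary point, even with exact gradients and a compact feasible set (Theorem 5).

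### 1.3 Notation and Assumptions

Norms are Euclidean for vectors and spectral for matrices. We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. The symbols $c,C$ denote positive absolute constants whose values may change between occurrences. Set

$$
\Gamma:=1+\gamma L,\qquad M:=L+\frac1\gamma=\frac{\Gamma}{\gamma},\qquad \bar\sigma^2:=\frac{\sigma^2}{nQ}.
$$

**Assumption 1.** Given the past, the stochastic gradients drawn at each local step are independent across clients, unbiased, and of variance at most $\sigma^2$.

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz on $\operatorname{dom}\varphi$, and $\psi^*:=\inf\psi$ is finite.

**Assumption 3.** The regularizer is proper, closed, bounded below and $\rho$-weakly convex, with $\gamma\rho\le1/2$.

The next assumption bounds the initial quantities. Their counterparts also enter the bound of Huang et al.

**Assumption 4.** With $x_0=P(z_0)$,

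$$
\psi(x_0)-\psi^*\le\Delta,\qquad \|F_{\rm nor}(z_0)\|^2\le L\Delta,\qquad \frac1n\sum_i\|\nabla f_i(x_0)-\nabla f(x_0)\|^2\le\zeta^2.
$$

**Assumption 5 (PL).** For some $\mu\in(0,L]$, every $x$ and $v\in\partial\psi(x)$ satisfy $2\mu(\psi(x)-\psi^*)\le\|v\|^2$.

We use standard consequences of Assumption 3. First, $(z-P(z))/\gamma\in\partial\varphi(P(z))$, so $F_{\rm nor}(z)\in\partial\psi(P(z))$. Second,

$$
\langle P(z)-P(z'),z-z'\rangle\ge\tfrac12\|P(z)-P(z')\|^2. \tag{2}
$$

In particular $P$ is monotone and $2$-Lipschitz, and $\|F_{\rm nat}(P(z))\|\le2\|F_{\rm nor}(z)\|$.

## 2 FedNMap with an Arbitrary Proximal Parameter

The method has a local stepsize $\eta_a$ and a server stepsize $\eta_s$. We work with

$$
\alpha:=Q\eta_a,\qquad \eta:=Q\eta_a\eta_s.
$$

Eliminating the transmitted variables from Algorithm 1 of Huang et al. gives the following equivalent form.

*Client update.* Let $x_t=P(z_t)$ and $v_t=(z_t-x_t)/\gamma$. Starting from $z^0_{i,t}=z_t$, client $i$ computes, for $0\le\ell<Q$,

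$$
x_{i,t}^\ell=P(z_{i,t}^\ell),\qquad z_{i,t}^{\ell+1}=z_{i,t}^\ell-\frac{\alpha}{Q}\big(g_{i,t}^\ell+v_t+c_{i,t}\big). \tag{3}
$$

Here $g^\ell_{i,t}$ is a stochastic gradient of $f_i$ at $x_{i,t}^\ell$, and $c_{i,0}=0$.

*Server update.* With $\bar g_{i,t}=\frac1Q\sum_\ell g_{i,t}^\ell$ and $\bar g_t=\frac1n\sum_i\bar g_{i,t}$,

$$
z_{t+1}=z_t-\eta(\bar g_t+v_t),\qquad c_{i,t+1}=\bar g_t-\bar g_{i,t}. \tag{4}
$$

A *schedule* replaces $(\alpha,\eta)$ in round $t$ by predetermined values $(\alpha_t,\eta_t)$.

### 2.1 Comparison with Existing Algorithms

For $Q=1$ and $\gamma=\eta$, the method is minibatch proximal SGD. At the other extreme, let $\varphi$ be the indicator of a closed convex set $B$, so that $P$ is the projection $\Pi_B$, and set $1/\gamma=0$. With identical losses, exact gradients and $\eta_s=1$, the local steps have the form

$$
x_t=\Pi_B(z_t),\qquad z_{t+1}=z_t-\eta_t\nabla f(x_t). \tag{5}
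$$

This is dual averaging in its lazy projection form. Euclidean FedDA reduces to the same iteration in this setting.

Between the extremes, $\gamma$ sets the length of the method's memory. Suppose an $\ell_1$ penalty holds a coordinate at zero. By (4), the corresponding entry of $-v_t$ is a moving average of partial derivatives over about $\gamma/\eta$ rounds. The coordinate is released only when this average crosses the threshold. Our lower bound exploits that delay.

## 3 Convergence Results

We begin with the upper bound for nonconvex losses.

**Theorem 1.** *Let Assumptions 1–4 hold. If $\eta\le1/(40M)$, $\alpha\le c/(\Gamma L)$ and $T\ge1/(M\eta)$, then*

$$
\frac1T\sum_{t<T}\mathbb E\|F_{\rm nor}(z_t)\|^2\le C\Gamma^2\left[\frac{\Delta}{\eta T}+\frac{M\eta\sigma^2}{nQ}+\alpha^2L^2\left(\frac{\sigma^2}{Q}+\frac{\zeta^2}{T}\right)\right].
$$

*Proof.* See Appendix B.1.

The next theorem supplies the hard instance for large $\gamma$.

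**Theorem 2.** *There are absolute constants $c_0\in(0,1)$ and $\Gamma_0\ge1$ with the following property. Let $\gamma L\ge\Gamma_0$, let $\lambda>0$ satisfy $\lambda^2\le c_0L\Delta$, and let*

$$
T\le c_0\left[\frac{(\gamma L)^4L\Delta\sigma^2}{nQ\lambda^4}+\frac{(\gamma L)^2L\Delta}{\lambda^2}\right]. \tag{6}
$$

*For every schedule with $\alpha_t,\eta_t\in(0,4/L]$, there is a problem satisfying Assumptions 1–5, with $\rho=\zeta=0$ and $\mu=c_0\lambda^2/\Delta$, on which every run of FedNMap obeys*

$$
\|F_{\rm nat}(x_t)\|\ge\lambda\quad\text{and}\quad\psi(x_t)-\psi^*\ge\Delta/4\qquad\text{for all }0\le t\le T.
$$

*The losses are identical, $z_0=0$, and $\varphi$ is $\lambda$ times the $\ell_1$ norm of two coordinates. The dimension is $nQT+3$, or $3$ if $\sigma=0$. The residual bound remains true if $F_{\rm nat}$ is defined with any other positive parameter.*

*Proof.* See Appendix B.2.

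Let $T_\gamma(\varepsilon)$ be the least $T$ for which some constant stepsizes $\alpha\in(0,1/L]$ and $\eta>0$ give an $\varepsilon$-solution on every problem, in any dimension, that satisfies Assumptions 1–4. This range contains the stepsize ranges assumed by Huang et al.

**Theorem 3.** *If $\gamma\rho\le1/2$ and $\varepsilon^2\le cL\Delta$, then, with absolute implied constants,*

$$
T_\gamma(\varepsilon)=\Theta\left(\frac{\Gamma^4M\Delta\sigma^2}{nQ\varepsilon^4}+\frac{\Gamma^2M\Delta}{\varepsilon^2}\right).
$$

*Proof.* See Appendix B.3.

**Remark.** For convex $\varphi$, FedNMap attains the leading term $L\Delta\sigma^2/(nQ\varepsilon^4)$ exactly when $\gamma L=\Theta(1)$. The two tuning errors have different costs. Choosing $\gamma$ too small by a factor $K$ costs a factor of order $K$, whereas choosing it too large by $K$ costs order $K^4$.

**Remark.** In Theorem 2 both penalized coordinates vanish at every iterate, although no stationary point has this property. The sparsity produced by a large $\gamma$ can therefore be spurious.

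The PL condition leaves the exponents unchanged.

**Theorem 4.** *Under Assumption 5 and the hypotheses of Theorem 1,*

$$
\mathbb E\psi(x_T)-\psi^*\le e^{-\mu\eta T/(288\Gamma^2)}\big(2\Delta+C\eta\alpha^2L^2\zeta^2\big)+\frac{C\Gamma^2}{\mu}\left(\frac{M\eta\sigma^2}{nQ}+\frac{\alpha^2L^2\sigma^2}{Q}\right). \tag{7}
$$

*Suppose further that $\gamma L\ge\Gamma_0$, $\mu\le c_0^2L$ and $\varepsilon\le\Delta/8$, and put*

$$
T_{\rm PL}:=\frac{(\gamma L)^4L\sigma^2}{nQ\mu^2\varepsilon}+\frac{(\gamma L)^2L}{\mu}.
$$

*Suitable constant stepsizes give $\mathbb E\psi(x_T)-\psi^*\le\varepsilon$ in $O(T_{\rm PL}\log(\Delta/\varepsilon))$ rounds. Every schedule with $\alpha_t,\eta_t\in(0,4/L]$ needs $\Omega(T_{\rm PL})$ rounds in the worst case.*

*Proof.* See Appendix B.4.

Finally, convergence itself is lost at the endpoint $\gamma=\infty$.

**Theorem 5.** *There exist $f\in C^\infty(\mathbb R^4)$, a compact box $B$, a point $z_0\in B$ and $\bar\eta>0$ with the following property. Let $\varphi$ be the indicator of $B$. For every sequence $\eta_t\in(0,\bar\eta]$ with $\sum_t\eta_t=\infty$, the accumulation points of $(x_t)$ in (5) form a circle, and each of them satisfies $\operatorname{dist}(0,\partial\psi(x))\ge1$.*

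*Proof.* See Appendix B.5.

## 4 Convergence Analysis

### 4.1 The Upper Bound

Write $F_t=F_{\rm nor}(z_t)$. The server update is $z_{t+1}=z_t-\eta(F_t+b_t+\xi_t)$, where

$$
b_t=\frac1{nQ}\sum_{i,\ell}\big[\nabla f_i(x_{i,t}^\ell)-\nabla f_i(x_t)\big],\qquad
\xi_t=\frac1{nQ}\sum_{i,\ell}\big[g_{i,t}^\ell-\nabla f_i(x_{i,t}^\ell)\big].
$$

The $\xi_t$ are martingale differences with $\mathbb E\|\xi_t\|^2\le\bar\sigma^2$. All iterates have finite second moments, since $P$ and the gradients are Lipschitz. We track

$$
H_t:=\psi(x_t)-\psi^*+\frac{\|F_t\|^2}{36\gamma M^2}
$$

over windows of at most $m:=\lfloor1/(40M\eta)\rfloor$ rounds.

When $\gamma$ is large, $z$ can travel far while $x$ barely moves, so the Lipschitz bound on $P$ is wasteful. Within a window, however, $z$ stays close to the chord joining its endpoints. The first lemma controls $P$ along that chord.

**Lemma 6.** *For all $z,d\in\mathbb R^p$ and $a\in[0,1]$,*

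$$
\|P(z+ad)-P(z)\|^2\le2\langle P(z+d)-P(z),d\rangle.
$$

*Proof.* By (2), the left side is at most $2a\langle P(z+ad)-P(z),d\rangle$. By monotonicity, this inner product is nonnegative and nondecreasing in $a$. ∎

The same inner product governs the decrease of $\psi$ over the window, which leads to the following estimate.

**Lemma 7.** *Let Assumptions 1–3 hold, and let $t_2=t_1+k$ with $1\le k\le m$. Then*

$$
\mathbb EH_{t_2}\le\mathbb EH_{t_1}-\frac{k\eta}{144\Gamma^2}\,\mathbb E\max_{t_1\le t\le t_2}\|F_t\|^2+140\eta\bar\sigma^2+28\eta\sum_{t=t_1}^{t_2-1}\mathbb E\|b_t\|^2.
$$

*Proof.* See Appendix A.1.

The local drift is handled as for SCAFFOLD (Karimireddy et al., 2020).

**Lemma 8.** *Let Assumptions 1–4 hold. If $\eta L\le1$, $\alpha L\le c$ and $0\le\omega\le1/2$, then*

$$
\sum_{t<T}e^{\omega t}\,\mathbb E\|b_t\|^2\le C\alpha^2L^2\Big[\zeta^2+\sum_{t<T}e^{\omega t}\big(\mathbb E\|F_t\|^2+\sigma^2/Q\big)\Big].
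$$

*Proof.* See Appendix A.2.

### 4.2 The Hard Instance

The variable is $x=(y,s,u)$, with $y\in\mathbb R^2$ and $s\in\mathbb R$. The coordinate $s$ is a clock that advances at a speed $\delta$ of order $\lambda/(\gamma L)$. As it advances, the two partial derivatives in $y$ oscillate. One of them always exceeds the $\ell_1$ threshold in magnitude, but both have mean zero, so the method never releases $y$.

Running the clock lowers the objective by only $\delta^2\eta_t$ per round, which accounts for the factor $(\gamma L)^2$. Noise in the coordinates $u$ restores this amount unless $\eta_t\lesssim\delta^2/(L\bar\sigma^2)$. That accounts for a second factor $(\gamma L)^2$.

*Parameters.* Fix an even smooth function $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $[-1,1]$, $\chi=0$ outside $(-2,2)$ and $|\chi'|\le2$. Fix smooth $1$-periodic functions $a_1,a_2$, each of mean $2$, with $a_1a_2\equiv0$. In Lemmas 9–11 and their proofs, $C$ depends only on these three functions.

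We will choose a large constant $C_1\ge4$ in Lemma 10 and a small constant $\theta\in(0,1)$ in Lemma 11. Put $\Gamma_0=C_1/\theta^2$ and

$$
\Lambda=\frac L{C_1},\qquad D=\frac\Delta2,\qquad\delta=\frac{\lambda}{\theta\gamma\Lambda},\qquad r=\frac\delta\Lambda,\qquad R=\frac\lambda\Lambda.
$$

Call round $t<T$ *hot* if $\Lambda\eta_t\bar\sigma^2\ge64\delta^2$, and *cold* otherwise. If $c_0$ is small enough in terms of $C_1$ and $\theta$, the hypotheses of Theorem 2 imply

$$
\alpha_t,\eta_t\le\frac1\Lambda\le\theta^2\gamma,\qquad\delta\le\theta\lambda,\qquad\lambda^2\le\frac{\Lambda D}{12},\qquad\delta^2\sum_{t\text{ cold}}\eta_t\le\frac D2. \tag{8}
$$

For the last inequality, note that a cold round has $\Lambda\eta_t(1+\bar\sigma^2/\delta^2)\le65$. Meanwhile (6) bounds $T$ by a constant multiple of $c_0\Lambda D\delta^{-2}(1+\bar\sigma^2/\delta^2)$.

*The clock.* Let $u=(u_0,\dots,u_{T-1})$ with blocks $u_t\in\mathbb R^{nQ}$. Set

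$$
s_t=\delta\sum_{j<t}\eta_j,\qquad r_t=\delta\sqrt{\eta_t/\Lambda},\qquad I=[-2r,0]\cup\bigcup_{t\text{ cold}}[s_t,s_{t+1}].
$$

Define $K_t(s)=\delta\int_{s_t}^{s_{t+1}}\chi((s-s')/r)\,ds'$ and

$$
h(s,u)=\delta\int_I\chi\left(\frac{(s-s')_+}{r}\right)ds'+\sum_{t\text{ hot}}\left[1-\chi\left(\frac{\|u_t\|}{r_t}\right)\right]K_t(s).
$$

This function is smooth because $\chi$ is constant near zero.

**Lemma 9.** *We have $0\le h\le D$, $\|\nabla h\|\le C\delta$ and $\|\nabla^2h\|\le C\Lambda$. Suppose that, for some $t<T$,*

$$
s\in[s_t,s_t+r],\qquad u_j=0\ \text{ for }j>t,\qquad\|u_j\|\ge2r_j\ \text{ for hot }j<t. \tag{9}
$$

*Then $\partial_sh=-\delta$, $\nabla_{u_j}h=0$ for $j\ne t$, and $\nabla_{u_t}h$ is a multiple of $u_t$ of norm at most $2\Lambda r_t$.*

*Proof.* See Appendix A.3.

*The objective.* Let $\Phi(w)=\int_{-D}^w\min\{(1+w'/D)_+,1\}\,dw'$, and define

$$
\begin{aligned}
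V(x)&=h(s,u)+\lambda\sum_{j=1}^2\big[R\,a_j(s/R)\sin(y_j/R)-y_j\big],\\
f_i(x)=f(x)&=\Phi(V(x))+\sum_{j=1}^2\Big[\frac\Lambda2(y_j)_-^2-\lambda y_j\Big],\qquad\varphi(x)=\lambda\|y\|_1.
\end{aligned}
$$

**Lemma 10.** *If $C_1$ is large enough, $f$ is $L$-smooth. Moreover $\psi^*=0$, and $\psi(x)\le CD\lambda^{-2}\|v\|^2$ for all $x$ and all $v\in\partial\psi(x)$. At every point with $y=0$,*

$$
\frac D2\le\psi\le\frac{3D}2,\qquad\nabla_{(s,u)}f=\nabla h,\qquad\partial_{y_j}f=\lambda\big(a_j(s/R)-2\big). \tag{10}
$$

*Proof.* See Appendix A.4.

*The noise.* Label the coordinates of $u_t$ by $(t,i,\ell)$, with $1\le i\le n$ and $0\le\ell<Q$. Client $i$ orders its own coordinates $(t,i,\ell)$ lexicographically in $(t,\ell)$. At a query point $x$, its oracle selects the coordinate that follows the last nonzero one in this list, or the first if all are zero. It returns $\nabla f(x)$ with $\pm\sigma$ added to that coordinate, using a fresh uniform sign. If the list is exhausted, it adds no noise.

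This oracle does not depend on time and satisfies Assumption 1. If $\sigma=0$, all rounds are cold and $u$ is omitted.

**Lemma 11.** *If $\theta$ is small enough, every run from $z_0=0$ has $y=0$ at all of $x_0,\dots,x_T$.*

*Proof.* See Appendix A.5.

## 5 Conclusion

FedNMap has linear speedup whenever $\gamma\rho\le1/2$, and its tuned nonconvex complexity is now determined up to constants. A large proximal parameter costs a factor $(\gamma L)^4$, and an infinite one can destroy convergence.

These lower bounds concern the FedNMap iteration rather than all algorithms. The constant $\Gamma_0$ has not been optimized, and we do not claim that the term involving $\alpha$ in Theorem 1 is sharp. It remains open whether the exponent four is attained when the noise does not depend on the query point.

## Appendix A Proofs of Preliminary Results

### A.1 Proof of Lemma 7

Shift indices so that the window is $0,\dots,k$. Put $q=1-\eta/\gamma$, $\tau_j=\eta\sum_{l<j}q^l$ and $\tau=\tau_k$. Since $k\eta M\le1/40$, we have $q^j\ge39/40$ for $j\le k$. Hence $k\eta/2\le\tau\le1/(40M)$. Define

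$$
S=\langle z_k-z_0,x_k-x_0\rangle,\qquad X=\max_{j\le k}\|x_j-x_0\|,\qquad N=\max_{j\le k}\Big\|\eta\sum_{l<j}q^{j-1-l}(b_l+\xi_l)\Big\|.
$$

*Step I: Bounding the motion of $x$.* By the definition of the normal map,

$$
F_j=F_0+\frac{z_j-z_0}{\gamma}+B_j,\qquad B_j:=\nabla f(x_j)-\nabla f(x_0)-\frac{x_j-x_0}{\gamma},
$$

and $\|B_j\|\le MX$. Substituting this into the server update and unrolling gives

$$
z_j-z_0=-\tau_jF_0+w_j,\qquad w_j:=-\eta\sum_{l<j}q^{j-1-l}(B_l+b_l+\xi_l). \tag{11}
$$

Thus $\|w_j\|\le W:=X/40+N$. By (11), $z_j$ lies within $2W$ of $z_0+(\tau_j/\tau)(z_k-z_0)$. Lemma 6 and the Lipschitz bound on $P$ give $X\le\sqrt{2S}+4W$. Solving for $X$,

$$
X\le2\sqrt S+5N,\qquad W\le\frac{\sqrt S}{20}+\frac{9N}8. \tag{12}
$$

*Step II: The decrease of $\psi$.* Let $d=x_k-x_0$, so that $\|d\|^2\le2S$. Smoothness and weak convexity give

$$
\begin{aligned}
\psi(x_k)-\psi(x_0)&\le\langle\nabla f(x_0)+v_k,d\rangle+\frac{L+\rho}2\|d\|^2\\
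&=\langle F_0,d\rangle+\frac S\gamma+\Big(\frac{L+\rho}2-\frac1\gamma\Big)\|d\|^2\le\langle F_0,d\rangle+MS.
\end{aligned}
$$

By (11), $\tau\langle F_0,d\rangle\le-S+W\sqrt{2S}$. By (12) and Young's inequality, $W\sqrt{2S}\le0.4S+2N^2$. Therefore

$$
\psi(x_k)-\psi(x_0)\le-\frac S{2\tau}+\frac{2N^2}\tau. \tag{13}
$$

*Step III: The recursion for the normal map.* We have $F_j=(1-\tau_j/\gamma)F_0+w_j/\gamma+B_j$. By (12),

$$
\|w_j/\gamma+B_j\|^2\le M^2(W+X)^2\le M^2Y,\qquad Y:=9S+76N^2.
$$

Since $0\le\tau_j\le\tau<\gamma$, convexity of the squared norm yields

$$
\|F_k\|^2\le\Big(1-\frac\tau\gamma\Big)\|F_0\|^2+\frac{\gamma M^2Y}\tau,\qquad\max_{j\le k}\|F_j\|^2\le2\|F_0\|^2+2M^2Y.
$$

Combine these bounds with (13), and use $1/\tau\ge\tau M^2/\Gamma^2$:

$$
H_k-H_0\le-\frac{\tau\|F_0\|^2}{36\Gamma^2}-\frac Y{36\tau}+\frac{7N^2}\tau\le-\frac{k\eta}{144\Gamma^2}\max_{j\le k}\|F_j\|^2+\frac{14N^2}{k\eta}.
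$$

*Step IV: Taking expectations.* We have

$$
N\le\eta\sum_{l<k}\|b_l\|+\eta\max_{j\le k}\Big\|\sum_{l<j}q^{-l}\xi_l\Big\|.
$$

By Doob's inequality, the last maximum has second moment at most $4(40/39)^2k\bar\sigma^2\le5k\bar\sigma^2$. Hence $\mathbb EN^2\le2k\eta^2\sum_{l<k}\mathbb E\|b_l\|^2+10k\eta^2\bar\sigma^2$, and the lemma follows. ∎

### A.2 Proof of Lemma 8

Let $d_{i,t}=c_{i,t}+\nabla f_i(x_t)-\nabla f(x_t)$, and set

$$
U_t=\frac1{nQ}\sum_{i}\sum_{\ell<Q}\mathbb E\|z_{i,t}^\ell-z_t\|^2,\qquad E_t=\frac1n\sum_i\mathbb E\|d_{i,t}\|^2.
$$

Then $\mathbb E\|b_t\|^2\le4L^2U_t$ and $E_0\le\zeta^2$. The direction in (3) is the sum of $F_t$, $d_{i,t}$, the difference $\nabla f_i(x_{i,t}^\ell)-\nabla f_i(x_t)$, and a martingale difference. Hence

$$
U_t\le4\alpha^2\big(\mathbb E\|F_t\|^2+E_t+4L^2U_t+\sigma^2/Q\big). \tag{14}
$$

By (4), $d_{i,t+1}$ equals $\nabla f_i(x_{t+1})-\bar g_{i,t}$ minus its average over clients. Centering does not increase the mean square, so

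$$
E_{t+1}\le3L^2\mathbb E\|x_{t+1}-x_t\|^2+12L^2U_t+\frac{3\sigma^2}Q\le C\Big(\mathbb E\|F_t\|^2+L^2U_t+\frac{\sigma^2}Q\Big).
$$

The second inequality uses $\|x_{t+1}-x_t\|\le2\eta\|F_t+b_t+\xi_t\|$ and $\eta L\le1$.

Insert this bound into (14), multiply by $e^{\omega t}$ and sum over $t<T$. Consecutive weights differ by a factor of at most $2$. For small $\alpha L$, the terms containing $U_t$ can therefore be absorbed into the left side. ∎

### A.3 Proof of Lemma 9

The first integral in $h$ is at most $\delta|I|\le2\delta r+D/2$, and $\sum_tK_t\le4\delta r$. Since $6\delta r\le D/2$ by (8), we get $0\le h\le D$.

The sets of integration overlap only at endpoints, and only $|s-s'|\le2r$ contributes to a derivative in $s$. Hence $|\partial_sh|\le C\delta$ and $|\partial_s^2h|\le C\delta/r=C\Lambda$.

Next, $0\le K_t\le\delta^2\eta_t=\Lambda r_t^2$ and $|K_t'|\le2\Lambda r_t^2/r$. Both $K_t(s)$ and $K_t'(s)$ vanish unless $[s_t,s_{t+1}]$ meets $[s-2r,s+2r]$. Each interval $[s_t,s_{t+1}]$ has length at most $r$, so those that do meet it have total length at most $6r$. Equivalently, $\sum r_t^2\le6r^2$ over these indices. It follows that

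$$
\|\nabla_uh\|^2\le\sum(2\Lambda r_t)^2\le24\delta^2,\qquad\|\partial_s\nabla_uh\|^2\le\sum(4\Lambda r_t/r)^2\le96\Lambda^2.
$$

The Hessian in $u$ is block diagonal, with blocks of norm at most $CK_t/r_t^2\le C\Lambda$. This proves the global bounds.

Now assume (9). The claims about $\nabla_uh$ follow directly from the definition of $h$. No $s'\ge s_t$ contributes to $\partial_sh$:

- for $s'\in I$, we have $(s-s')_+\le r$;
- for $s'\in[s_t,s_{t+1}]$, we have $|s-s'|\le r$;
- every later hot term has coefficient zero.

Every earlier hot term has coefficient one. Therefore

$$
\partial_sh=\frac\delta r\int_{-2r}^{s_t}\chi'\Big(\frac{s-s'}r\Big)ds'=\delta\Big[\chi\Big(\frac{s+2r}r\Big)-\chi\Big(\frac{s-s_t}r\Big)\Big]=-\delta.\qquad∎
$$

### A.4 Proof of Lemma 10

By Lemma 9, $\|\nabla V\|\le C\lambda$ and $\|\nabla^2V\|\le C\Lambda$. Also $0\le\Phi'\le1$, and $\Phi'$ is $(1/D)$-Lipschitz. So $\nabla f$ is Lipschitz with constant $C\Lambda+C\lambda^2/D\le C\Lambda$. We take $C_1$ to be at least this last $C$.

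We have

$$
\psi=\Phi(V)+\sum_j\Big[2\lambda(y_j)_-+\frac\Lambda2(y_j)_-^2\Big]\ge0,
$$

with equality when $y_2=0$ and $y_1$ is large. At $y=0$ we have $V=h\in[0,D]$, so $\Phi'(V)=1$ and $\Phi(V)=D/2+h$. This gives (10).

For the PL inequality, let $v\in\partial\psi(x)$. Its $y_j$-entry is

$$
\lambda\Phi'(V)\big[a_j(s/R)\cos(y_j/R)-1\big]-\nu_j,
$$

where $\nu_j\ge0$, and $\nu_j=2\lambda+\Lambda(y_j)_-$ if $y_j<0$. At least one index $j$ has $a_j(s/R)=0$, and that entry shows $\lambda\Phi'(V)\le\|v\|$. Consequently $\nu_j\le C\|v\|$ for both indices.

Finally, $\Phi(w)=\frac D2\Phi'(w)^2+w_+$, and $\Phi'(w)=1$ whenever $w>0$. Since $\lambda R\le D$, we also have $V\le CD+\lambda\sum_j(y_j)_-$. Hence

$$
\psi\le CD\,\Phi'(V)^2+\sum_j\Big[3\lambda(y_j)_-+\frac\Lambda2(y_j)_-^2\Big]\le CD\,\Phi'(V)^2+\sum_j\frac{\nu_j^2}\Lambda\le\frac{CD}{\lambda^2}\|v\|^2.\qquad∎
$$

### A.5 Proof of Lemma 11

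The map $P$ is the identity on $(s,u)$ and soft-thresholds the $y$-entries at level $\gamma\lambda$. We show by induction on $(t,\ell)$ that every query point $x_{i,t}^\ell$ has three properties:

1. it has $y=0$ and $s=s_t+\delta\alpha_t\ell/Q$;
2. it satisfies (9);
3. the oracle selects coordinate $(t,i,\ell)$ there.

They hold at the origin. At any point with these properties, the gradient is described by (10) and Lemma 9. In particular, all clients see the same partial derivatives in $s$ and $y$, so the corrections $c_{i,t}$ vanish in those coordinates. Since $\partial_sf=-\delta$, the formula for $s$ propagates. It gives $s\in[s_t,s_t+r]$ because $\alpha_t\le1/\Lambda$.

*Step I: The location of the noise.* The gradient in a block $u_j$ is a multiple of $u_j$. So a coordinate of $u$ stays zero, in the iterates and in the corrections, until it receives noise. Immediately after receiving noise it is nonzero. For the last local step, coordinate $(t,i,Q-1)$ of $z_{t+1}$ equals $\pm\eta_t\sigma/(nQ)\ne0$. Thus property 3 propagates within rounds and between them.

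*Step II: Hot blocks stay on their plateaus.* Let round $t$ be hot, and restrict all vectors to block $u_t$. Write $\bar g_{i,t}=\xi^{(i)}+\beta^{(i)}$, where $\xi^{(i)}$ is the averaged noise. Lemma 9 gives $\|\beta^{(i)}\|\le2\Lambda r_t$.

The vectors $\xi^{(i)}$ are mutually orthogonal, with squared norm $\sigma^2/Q$. Their average $\xi$ therefore satisfies

$$
\|\xi\|=\bar\sigma,\qquad\langle\xi,\xi-\xi^{(i)}\rangle=0.
$$

In round $t+1$ this block receives no noise. By the induction hypothesis, its gradient vanishes at all earlier steps of that round. Its value at step $\ell$ is thus

$$
-\eta_t\bar g_t-\frac{\alpha_{t+1}\ell}{Q}(\bar g_t-\bar g_{i,t}).
$$

By orthogonality, the noise part has norm at least $\eta_t\bar\sigma$, and $\eta_t\bar\sigma\ge8r_t$ because the round is hot. The remaining part has norm at most $2r_t+4r_t$. So the block has norm at least $2r_t$.

From round $t+2$ onward the corrections vanish in this block, and its value remains $-\eta_t\bar g_t$. Thus property 2 propagates.

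*Step III: The penalized coordinates stay at zero.* Fix $j$, put $\tilde a=a_j-2$, and let $Z_t$ be the entry of $z_t$ that corresponds to $y_j$. Define

$$
A_t=\frac\lambda\delta\int_0^{s_t}\tilde a(s/R)\,ds.
$$

Since $\tilde a$ is periodic with mean zero, $|A_t|\le C\lambda R/\delta=C\theta\gamma\lambda$.

On $[s_t,s_t+r]$, the function $\tilde a(s/R)$ varies by at most $Cr/R\le C\theta$. This interval contains $[s_t,s_{t+1}]$ and all the clock values queried in round $t$. So (4) and (10) give

$$
Z_{t+1}=\Big(1-\frac{\eta_t}\gamma\Big)Z_t-(A_{t+1}-A_t)+\eta_t\epsilon_t,\qquad|\epsilon_t|\le C\theta\lambda.
$$

Equivalently,

$$
Z_{t+1}+A_{t+1}=\Big(1-\frac{\eta_t}\gamma\Big)(Z_t+A_t)+\frac{\eta_t}\gamma(A_t+\gamma\epsilon_t).
$$

This is a convex combination, and $Z_0=A_0=0$. Hence $|Z_t|\le C\theta\gamma\lambda$, with $C$ independent of $t$.

By (3), the corresponding local entries have magnitude at most $|Z_t|+C\alpha_t\lambda\le C\theta\gamma\lambda$. Choose $\theta$ so that $C\theta\le1$. Soft-thresholding then returns $y=0$ at every local iterate and at every server iterate, including $x_T$. ∎

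## Appendix B Proofs of Main Results

### B.1 Proof of Theorem 1

We prove a weighted inequality that also gives (7). Set $\omega=0$ in general, and $\omega=\mu\eta/(288\Gamma^2)$ when proving (7). Under Assumption 5 we have $H_t\le\|F_t\|^2/\mu$, because $\gamma M^2\ge L\ge\mu$. In both cases,

$$
\omega H_t\le\frac{\eta}{288\Gamma^2}\|F_t\|^2,\qquad e^{\omega m}\le2,\qquad H_0\le2\Delta.
$$

Since $T\ge m$, we can split the $T$ rounds into windows whose lengths $k$ lie in $[m/2,m]$. Each has $k\ge1/(160M\eta)$.

Multiply the inequality of Lemma 7 by $e^{\omega t_2}$, use $e^{\omega t_2}-e^{\omega t_1}\le\omega ke^{\omega t_2}$, and sum over windows:

$$
e^{\omega T}\mathbb EH_T+\frac\eta{288\Gamma^2}\sum_{t<T}e^{\omega t}\mathbb E\|F_t\|^2\le2\Delta+C\eta\sum_{t<T}e^{\omega t}\big(M\eta\bar\sigma^2+\mathbb E\|b_t\|^2\big).
$$

Now apply Lemma 8. Since $\alpha L\le c/\Gamma$, the resulting terms in $\|F_t\|^2$ can be absorbed. We obtain

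$$
e^{\omega T}\mathbb EH_T+\frac\eta{576\Gamma^2}\sum_{t<T}e^{\omega t}\mathbb E\|F_t\|^2\le2\Delta+C\eta\alpha^2L^2\zeta^2+C\eta\Big(M\eta\bar\sigma^2+\frac{\alpha^2L^2\sigma^2}Q\Big)\sum_{t<T}e^{\omega t}. \tag{15}
$$

Theorem 1 is the case $\omega=0$. ∎

### B.2 Proof of Theorem 2

Take the instance of Section 4.2. By Lemmas 9 and 10, $\psi(x_0)\le3D/2\le\Delta$ and $\|F_{\rm nor}(0)\|=\|\nabla f(0)\|\le C\lambda$. For small $c_0$, Assumptions 1–5 therefore hold as stated.

By Lemma 11, every $x_t$ has $y=0$, so $\psi(x_t)\ge D/2=\Delta/4$. At each such point, some $j$ has $a_j(s/R)=0$ and hence $\partial_{y_j}f=-2\lambda$. For any parameter $\gamma'>0$, soft-thresholding $2\gamma'\lambda$ at level $\gamma'\lambda$ gives $\gamma'\lambda$. So the corresponding entry of the natural residual has magnitude $\lambda$. ∎

### B.3 Proof of Theorem 3

*Upper bound.* In Theorem 1, take

$$
\eta=\frac cM\min\Big\{1,\frac{\varepsilon^2}{\Gamma^2\bar\sigma^2}\Big\},\qquad T=\Big\lceil\frac{C\Gamma^2\Delta}{\eta\varepsilon^2}\Big\rceil,\qquad\alpha=\frac c{\Gamma L}\min\Big\{1,\frac{\varepsilon}{\sqrt{\sigma^2/Q+\zeta^2/T}}\Big\}.
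$$

The condition $T\ge1/(M\eta)$ follows from $\varepsilon^2\le L\Delta$. Now use $\|F_{\rm nat}(x_t)\|\le2\|F_t\|$.

For the lower bound, suppose that $(T,\alpha,\eta)$ gives an $\varepsilon$-solution on every admissible problem. The scalar problems below have identical losses and satisfy Assumption 4 when $\varepsilon^2\le cL\Delta$.

*Lower bound for $\gamma L\ge\Gamma_0$.* Take $f=Lx^2/2$, $\varphi=0$, exact gradients and $z_0=2\varepsilon/L$. Then $x_{t+1}=(1-\eta L\beta)x_t$, where

$$
\beta=\frac1Q\sum_{\ell<Q}\Big(1-\frac{\alpha L}Q\Big)^\ell\ge\frac12.
$$

If $\eta\ge4/L$, the residual never drops below $2\varepsilon$. So $\eta<4/L$, and Theorem 2 with $\lambda=2\varepsilon$ gives the claim.

*Lower bound for $\gamma L<\Gamma_0$.* Here $\Gamma=\Theta(1)$ and $M=\Theta(1/\gamma)$.

First take $\varphi=0$, exact gradients and $z_0=0$. Let $f'=-2\varepsilon$ up to the point $\Delta/(4\varepsilon)$, after which $f'$ rises with slope $L$ to zero and stays there. Each round moves $x$ by at most $2\varepsilon\eta$, so

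$$
T>\frac{\Delta}{8\eta\varepsilon^2}. \tag{16}
$$

Next take $f=0$, $\varphi=x^2/(2\gamma)$, stochastic gradients $\pm\sigma$ and $z_0=8\gamma\varepsilon$. Then $F_{\rm nat}(x_t)=z_t/(4\gamma)$. With $a=\eta/(2\gamma)$, its second moment $J_t$ satisfies

$$
J_0=4\varepsilon^2,\qquad J_{t+1}=(1-a)^2J_t+\frac{a^2\bar\sigma^2}4.
$$

If $a\ge2$ or $a\bar\sigma^2\ge32\varepsilon^2$, induction gives $J_t\ge4\varepsilon^2$ for all $t$. Hence $\eta<\min\{4\gamma,\,64\gamma\varepsilon^2/\bar\sigma^2\}$. Inserting this into (16) completes the proof. ∎

### B.4 Proof of Theorem 4

Inequality (7) follows from (15) and $\sum_{t<T}e^{\omega t}\le e^{\omega T}/\omega$.

For the upper complexity bound, take

$$
\eta=\frac cM\min\Big\{1,\frac{\mu\varepsilon}{\Gamma^2\bar\sigma^2}\Big\},\qquad T=\Big\lceil\frac1\omega\log\frac{6\Delta}\varepsilon\Big\rceil,
$$

and take $\alpha$ small enough. Note that $M\le2L$ and $\Gamma\le2\gamma L$.

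For the lower bound, apply Theorem 2 with $8\varepsilon$ in place of $\Delta$ and with $\lambda^2=8\mu\varepsilon/c_0$. Its hypothesis on $\lambda$ holds because $\mu\le c_0^2L$. The instance satisfies Assumptions 1–5 with the given $\Delta$ and $\mu$, and its gap remains at least $2\varepsilon$ for $cT_{\rm PL}$ rounds. ∎

### B.5 Proof of Theorem 5

The notation in this proof is local.

*Step I: A clock that never stops.* Let $(r,\vartheta)$ be polar coordinates of $q\in\mathbb R^2$. For $r>1$ put

$$
s=\frac1{r-1},\qquad\beta=s-\vartheta,\qquad E=e^{-s/4},\qquad h(q)=E\,(2-\cos\beta).
$$

Put $h=0$ for $r\le1$. Then $h\in C^\infty(\mathbb R^2)$. The radial and angular components of $-\nabla h$ are $s^2E\,k(\beta)$ and $E\sin\beta/r$, where

$$
k(\beta)=\sin\beta-\tfrac12+\tfrac14\cos\beta.
$$

Run gradient descent on $h$ from $\vartheta=2\pi$, $s=2\pi+1$, treating $\vartheta$ as a real number. Suppose that $s\ge2\pi$ and $\beta\in[0.1,2]$. Since $s^4E$ is bounded, a step with a small stepsize $\eta$ gives, uniformly in such points,

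$$
s^+-s=-\eta s^4E\,\big(k(\beta)+O(\eta)\big),\qquad\vartheta^+-\vartheta=\frac{\eta E\sin\beta}{r^2}\big(1+O(\eta)\big).
$$

We have $k\le-0.05$ on $[0.1,0.2]$, $k\ge0.09$ on $[1,2]$, and $s^4>1500$. For small $\bar\eta$, the phase $\beta$ therefore increases on the first interval and decreases on the second. It also changes by at most $0.1$ per step. Hence $\beta$ stays in $[0.1,2]$, the angle increases, and $s=\vartheta+\beta\ge2\pi$ throughout. In particular,

$$
c\,\eta_te^{-\vartheta_t/4}\le\vartheta_{t+1}-\vartheta_t\le C\eta_te^{-\vartheta_t/4}\le0.1. \tag{17}
$$

Since $\sum_t\eta_t=\infty$, we get $\vartheta_t\to\infty$ and $r_t\to1$, while the angular increments tend to zero. So the accumulation set of $(q_t)$ is the unit circle.

*Step II: Two coordinates that are never released.* Let lap $N\ge1$ consist of the steps with $\vartheta_t\in[2\pi N,2\pi(N+1))$. By (17), the stepsizes in lap $N$ sum to at most $Ce^{\pi N/2}$.

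Each of the half-planes $\mathcal H_1=\{r\cos\vartheta\ge1/2\}$ and $\mathcal H_2=\{r\cos\vartheta\le-1/2\}$ contains an angular interval of length $1$ from every lap. By (17), the steps of lap $N$ taken in $\mathcal H_j$ have total stepsize at least $ce^{\pi N/2}$. Throughout lap 1 we have $s<15$, that is, $r>16/15$.

For $j=1,2$, choose a smooth function $w_j:\mathbb R^2\to[-1,A]$ that equals $A$ on $\mathcal H_j\cup\{r\ge16/15\}$. Require also that $w_1=-1$ on the closed left half of the unit circle and $w_2=-1$ on the closed right half. These choices are possible because the prescribed closed sets are disjoint.

Take $A$ so large that $Ac\ge Ce^{\pi/2}$. In $\sum_t\eta_tw_j(q_t)$, the positive terms of each lap then outweigh the negative terms of the next lap. Lap 1 has no negative terms. Hence

$$
\sum_{l<t}\eta_lw_j(q_l)\ge0\qquad\text{for all }t\text{ and }j=1,2. \tag{18}
$$

*Step III: The problem.* Let

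$$
B=[-2,2]^2\times[0,1]^2,\qquad f(q,y)=h(q)+y_1w_1(q)+y_2w_2(q),\qquad z_0=(q_0,0).
$$

As long as $y=0$, the first two coordinates of (5) follow gradient descent on $h$ and stay inside $[-2,2]^2$. By (18), the last two entries of $z_t$ are nonpositive, so the projection keeps $y=0$. By induction, $x_t=(q_t,0)$ for all $t$.

The accumulation points are therefore the points $(q,0)$ with $\|q\|=1$. At each of them, some $j$ has $\partial_{y_j}f=-1$ and $y_j=0$. Every normal vector to $B$ there has a nonpositive $y_j$-entry, so $\operatorname{dist}(0,\partial\psi(q,0))\ge1$. ∎
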